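\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{teorema}{Theorem}[section]
\newtheorem{propo}[teorema]{Proposition}
\newtheorem{lema}[teorema]{Lemma}
\newtheorem{coro}[teorema]{Corollary}
\newtheorem{ej}[teorema]{Example}
\newtheorem{nota}[teorema]{Remark}
\newenvironment{demo}{\par\noindent{\em Proof}.- }{\hfill$\Box$\par\medskip}

\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\DD}{\mathbb D}
\newcommand{\TT}{\mathbb T}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}

\title{Riesz bases and four-diagonal matrix representations on small subsets of the unit circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a measure $\mu$ on the unit circle that is not pure point, a band matrix representing multiplication by $z$ in an orthonormal basis of $L^2(\mu)$ has at least five diagonals. We study the same problem for Riesz and Schauder bases. Let $E$ be a finite union of arcs, let $\rho_*$ be the minimum of its equilibrium density with respect to normalized arc length, and let $q\geq2$. If $\rho_*>(q+1)/(q-1)$, then for every $\mu$ with infinite support in $E$ there is a Riesz basis of polynomials satisfying a $(q+2)$-term recurrence. If $\rho_*<(q+1)/(q-1)$ and $\mu$ is supported on $E$ with density positive almost everywhere on $E$, then no Schauder basis satisfies such a recurrence. For measures of the latter kind, the least number of diagonals is four when $\rho_*>3$ and five when $\rho_*<3$. The cases of equality are left open. In particular, four diagonals suffice whenever the support has logarithmic capacity less than $1/3$, and this constant is sharp.
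\end{abstract}

\noindent{\em Key words:} Szeg\H{o} polynomials, recurrence relations, five-diagonal matrices, Hessenberg matrices, Riesz bases, Schauder bases, equilibrium measure.

\section{Introduction}

On a real interval, the orthonormal polynomials of a measure turn multiplication by the variable into a Jacobi matrix. This is why Gaussian quadrature reduces to a tridiagonal eigenvalue problem. For a measure $\mu$ on the unit circle, the Szeg\H{o} polynomials lead instead to a Hessenberg matrix, which is in general not banded. A band is recovered by orthonormalizing $1,z,z^{-1},z^2,z^{-2},\ldots$. The result is the five-diagonal CMV matrix of Cantero, Moral and Vel\'azquez \cite{CMV1}, whose finite version was already known in numerical linear algebra (see \cite{Wa}).

The optimality of the number five has been examined several times. Cantero, Cruz-Barroso and Gonz\'alez-Vera \cite[Theorem 4.3]{CCG} compared the orderings of the monomials given by generating sequences. They concluded that the two alternating orderings give five diagonals and that all the others give wider bands. The matrices of these orderings were later factorized by Cruz-Barroso and Delvaux \cite{CD}. For arbitrary orthonormal bases, it is proved in \cite[Theorem 3.9]{CMV2} that a unitary band matrix with only one diagonal on one side of the main diagonal is a direct sum of finite blocks. Hence five diagonals are needed in every orthonormal basis, unless $\mu$ is pure point.

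All these results rest on orthogonality. A Riesz basis, however, also gives stable expansions, and the corresponding matrix is boundedly similar to the unitary operator. It is therefore natural to ask whether such a basis can give a band narrower than that of the CMV matrix. The shapes of the matrices produced by biorthogonal rational bases are known, in finite dimension and provided that no breakdown occurs (see Van Buggenhout, Van Barel and Vandebril \cite[Theorem 4.1]{VVV}). That theory does not say whether the infinite system is a basis, and we know of no earlier answer to the question.

We shall show that the answer depends on the support. Let $E$ be a finite union of arcs, and let $\rho_*(E)$ be the minimum of its equilibrium density with respect to normalized arc length. Our main result, Theorem \ref{main}, includes the following two statements.
\begin{enumerate}
\item If $\rho_*(E)>3$, every measure with infinite support in $E$ has a four-diagonal representation in a Riesz basis of polynomials. The Riesz constants depend only on $E$.
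\item If $\mu$ is supported on $E$ and its density is positive almost everywhere on $E$, no Schauder basis gives fewer than four diagonals. If moreover $\rho_*(E)<3$, no Schauder basis gives fewer than five.
\end{enumerate}
Thus the five-diagonal form can be improved on small sets, while for positive densities on large sets it remains the narrowest without any orthogonality. For a single arc, the change takes place at length $4\arcsin(1/3)$. More generally, the threshold for Hessenberg matrices with $q+2$ diagonals is $\rho_*(E)=(q+1)/(q-1)$. We do not decide what happens exactly at the thresholds.

Section 2 collects the facts that we need about bases and equilibrium densities. In Section 3 we construct the Riesz bases and their recurrence relations. Section 4 contains the lower bound for the multiplication operator, the main theorem, and its consequence in terms of capacity. Some examples are worked out in Section 5.

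\section{Bases and equilibrium densities on the unit circle. Preliminary results}

We write $\TT$ for the unit circle, $\DD$ for the open unit disk and $m$ for normalized arc length on $\TT$. The polynomials of degree at most $n$ form the space $\PP_n$, and $\Lambda_{j,k}=\spa\{z^j,\ldots,z^k\}$. The letter $\mu$ always denotes a probability measure on $\TT$ with infinite support, with Lebesgue decomposition $d\mu=w\,dm+d\mu_s$. Its orthonormal polynomials with positive leading coefficients are $\varphi_n$, and $\eta_n=\langle z\varphi_{n-1},\varphi_n\rangle\in(0,1]$. Multiplication by $z$ in $L^2(\mu)$ is denoted by $M$.

Let $\{e_n\}_{n\geq0}$ be a Schauder basis of $L^2(\mu)$. Its biorthogonal system $\{e_n^*\}_{n\geq0}$ is again a Schauder basis, and the projections $S_Nf=\sum_{n<N}\langle f,e_n^*\rangle e_n$ are uniformly bounded. The basis is a Riesz basis if it is the image of an orthonormal basis under a bounded invertible operator. For integers $a,b\geq0$, we say that $M$ is {\em $(a,b)$-banded} in $\{e_n\}$ if
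$$ze_n\in\spa\{e_k:\ k\geq0,\ n-b\leq k\leq n+a\},\qquad n\geq0.$$
The representation is then said to have $a+b+1$ diagonals. The CMV matrix is $(2,2)$-banded.

\begin{propo}\label{dual}
If $M$ is $(a,b)$-banded in a Schauder basis $\{e_n\}$, then it is $(b,a)$-banded in the Schauder basis $\{\overline{e_n^*}\}$.
\end{propo}

\begin{demo}
The coefficient of $e_k^*$ in $\bar ze_n^*$ is $\langle e_n^*,ze_k\rangle$. It vanishes unless $n-a\leq k\leq n+b$. Now take complex conjugates.
\end{demo}

From now on, $E\subset\TT$ is a finite union of nondegenerate closed arcs, possibly $E=\TT$, and $\|\cdot\|_E$ is the maximum norm on $E$. Interior points of $E$ are understood relative to $\TT$. Let $\omega$ be the equilibrium measure of $E$ and put
$$G(z)=\int\log|z-\zeta|\,d\omega(\zeta)-\log\capa E.$$
This function is continuous on $\CC$. If $E\neq\TT$, it vanishes on $E$ and is positive elsewhere (see \cite{Ra}), so that the sets $\{G<\varepsilon\}$ shrink to $E$ as $\varepsilon\to0$. We have $d\omega=\rho\,dm$ on $E$, with $\rho$ continuous on the interior of $E$. We set $\rho=\infty$ at the endpoints and define
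$$\rho_*(E)=\inf_E\rho.$$
For the whole circle, $\rho\equiv1$.

\begin{propo}\label{green}
Let $E\neq\TT$. There is $c>0$ such that $G(z)\geq c\,|\log|z||$ for $1/2\leq|z|\leq2$. Moreover, for every $\xi\in E$,
\begin{equation}\label{slopes}
\liminf_{z\to\xi,\ |z|>1}\frac{G(z)}{\log|z|}\geq\frac{\rho(\xi)+1}2,\qquad
\liminf_{z\to\xi,\ |z|<1}\frac{G(z)}{|\log|z||}\geq\frac{\rho(\xi)-1}2 .
\end{equation}
At interior points both limits exist and equality holds.
\end{propo}

\begin{demo}
Put $I(z)=\int G(\zeta)|\zeta-z|^{-2}\,dm(\zeta)$. The Poisson formula, applied to $G$ in $\DD$ and to $G-\log|z|$ in the exterior of $\DD$, gives
$$G(z)=\log^+|z|+\bigl|1-|z|^2\bigr|\,I(z),\qquad|z|\neq1.$$
Since $I$ has a positive lower bound on $|z|\leq2$, the first assertion follows.

Near an interior point of $E$ the function $I$ is continuous. The two normal derivatives of $G$ at such a point are $1+2I$ and $2I$, and their sum is $\rho$. Hence $\rho=1+4I$, which gives (\ref{slopes}) with equality.

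On each gap of $E$, the function $\theta\mapsto G(e^{i\theta})$ is positive and concave, because $\log|\sin(\theta/2)|$ is concave between its singularities. It is therefore at least a positive multiple of the distance to the ends of the gap, and so $I=\infty$ at the endpoints. By Fatou's lemma $I$ is lower semicontinuous, which proves (\ref{slopes}) there as well.
\end{demo}

The next bound is a form of the boundary distortion inequality for univalent self-maps of the disk due to Solynin \cite{So} (see also \cite{PoV}). We include a short proof.

\begin{propo}\label{capbound}
$\rho_*(E)\geq1/\capa E$.
\end{propo}

\begin{demo}
We may assume $E\neq\TT$. Put $c=\capa E$ and
$$f(v)=c^2v\exp\Bigl(-2\int\log(1-v\zeta)\,d\omega(\zeta)\Bigr),\qquad v\in\DD.$$
The function $vf'(v)/f(v)=\int\frac{1+v\zeta}{1-v\zeta}\,d\omega(\zeta)$ has positive real part, so $f$ is starlike and hence univalent. For $|z|>1$ we have $\log|f(1/z)|=\log|z|-2G(z)<0$, because $G(z)\geq\log|z|$.

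Let $\xi$ be an interior point of $E$. By reflection, $f$ extends analytically to $\bar\xi$. The value $\lambda=f(\bar\xi)$ has modulus one, and $|f'(\bar\xi)|=\rho(\xi)$ by Proposition \ref{green}. The function $F=f/(1-\bar\lambda f)^2$ is univalent in $\DD$, with $F(0)=0$ and $F'(0)=c^2$. Koebe's growth theorem gives $(1-t)^2|F(t\bar\xi)|\leq c^2t$ for $0<t<1$. Letting $t\to1$, we obtain $\rho(\xi)^{-2}\leq c^2$.
\end{demo}

We close the section with two facts from approximation theory, both for $E\neq\TT$. By Lavrentiev's theorem, the polynomials in $z$ are dense in $C(E)$, and so are the polynomials in $1/z$. In particular, $\{\varphi_n\}$ is an orthonormal basis of $L^2(\mu)$ when $\supp\mu\subset E$.

The Bernstein--Walsh theorem \cite[Theorem 6.3.1]{Ra} states that
$$\limsup_{n\to\infty}\ \min_{P\in\PP_n}\|f-P\|_E^{1/n}\leq e^{-\varepsilon}$$
whenever $f$ is holomorphic in $\{G<\varepsilon\}$. Applying the uniform boundedness principle on the space of bounded holomorphic functions in that set, we get the following version.

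\begin{propo}\label{BW}
Let $E\neq\TT$ and $0<\varepsilon'<\varepsilon$. There is a constant $C$ such that
$$\min_{P\in\PP_n}\|f-P\|_E\leq Ce^{-n\varepsilon'}\sup_{\{G<\varepsilon\}}|f|$$
for all $n\geq0$ and all bounded holomorphic functions $f$ in $\{G<\varepsilon\}$.\hfill$\Box$
\end{propo}

\section{Recurrence relations}

In this section $E\neq\TT$, $\supp\mu\subset E$ and $q\geq2$ is an integer. Let $\Pi_n$ be the orthogonal projection of $L^2(\mu)$ onto $\PP_{n-1}$. For $f\in C(E)$, define
$$A_n(f):\PP_{n-1}\to\PP_{n-1},\qquad A_n(f)P=\Pi_n(fP).$$
Given $B\geq1$ and a compact set $K\subset\CC\setminus\{0\}$ whose interior contains $E$, let ${\cal S}(K,B)$ be the class of functions $f$ holomorphic in the interior of $K$ with $1/B\leq|f|\leq B$. By Cauchy's estimates, the Lipschitz constants on $E$ of these functions are uniformly bounded.

Our polynomials will be orthogonal to spaces of rational functions in which every $q$-th pole is at infinity. The band structure that this produces is an instance of the principle in \cite[Theorem 4.1]{VVV}. The following criterion gives the basis property as well. Its proof uses the exponential weights of Combes and Thomas \cite{CT}.

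\begin{propo}\label{criterion}
Let $h_n\in{\cal S}(K,B)$, $n\geq1$, satisfy:
\begin{enumerate}
\item[(i)] for $n\geq2$, $h_{n-1}/h_n=a_n+b_n/z$ with constants $a_n,b_n$, and $a_n=0$ when $q$ divides $n$;
\item[(ii)] each $A_n(h_n)$ is invertible, and $\|A_n(h_n)^{-1}\|\leq B$.
\end{enumerate}
Then there are polynomials $p_n\in\varphi_n+\PP_{n-1}$, with $p_0=1$, such that
\begin{equation}\label{rec}
zp_n(z)=\eta_{n+1}p_{n+1}(z)+\sum_{k=\max\{0,n-q\}}^{n}t_{n,k}\,p_k(z),\qquad n\geq0.
\end{equation}
They form a Riesz basis of $L^2(\mu)$, and
\begin{equation}\label{riesz}
C^{-1}\sum_n|c_n|^2\leq\Bigl\|\sum_nc_np_n\Bigr\|^2\leq C\sum_n|c_n|^2
\end{equation}
with $C$ depending only on $E$, $K$ and $B$.
\end{propo}

\begin{demo}
Put $Q_0=0$ and $Q_nf=A_n(h_n)^{-1}\Pi_n(h_nf)$. For $n\geq1$, this is a projection onto $\PP_{n-1}$ with kernel
$${\cal N}_n=\Bigl\{f\in L^2(\mu):\int fr\,d\mu=0\ \text{ for all }r\in{\cal R}_n\Bigr\},\qquad{\cal R}_n=h_n\Lambda_{-(n-1),0}.$$
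By (i), ${\cal R}_n\subset{\cal R}_{n+1}$. One of the integers $n+1,\ldots,n+q$ is a multiple of $q$, so $zh_n/h_{n+q}\in\Lambda_{-(q-1),0}$ and $z{\cal R}_n\subset{\cal R}_{n+q}$. Consequently,
\begin{equation}\label{kernels}
{\cal N}_{n+1}\subset{\cal N}_n,\qquad z{\cal N}_{n+q}\subset{\cal N}_n,\qquad n\geq1.
\end{equation}

Define $p_n=\varphi_n-Q_n\varphi_n$ and $\lambda_n(f)=\langle Q_{n+1}f,\varphi_n\rangle$. If $k>n$, then $p_k\in{\cal N}_k\subset{\cal N}_{n+1}$. If $k\leq n$, then $Q_{n+1}p_k=p_k$. Hence $\lambda_n(p_k)=\delta_{n,k}$, and
$$zp_n=\sum_{k=0}^{n+1}\lambda_k(zp_n)\,p_k .$$
For $k<n-q$, (\ref{kernels}) gives $zp_n\in{\cal N}_{n-q}\subset{\cal N}_{k+1}$, so $\lambda_k(zp_n)=0$. Comparing leading coefficients, we obtain (\ref{rec}).

In the rest of the proof, constants depend only on $E$, $K$ and $B$. Fix $n$ and let $H$ be the matrix with entries $H_{k,l}=\langle h_n\varphi_l,\varphi_k\rangle$. The functions $h_n(z)$ and $\overline{h_n(1/\bar z)}$ are holomorphic and bounded by $B$ in a fixed set $\{G<\varepsilon\}$, and the second equals $\overline{h_n}$ on $E$. Also, $\langle P\varphi_l,\varphi_k\rangle=0$ when $\deg P<k-l$. Proposition \ref{BW}, applied to both functions, therefore gives $|H_{k,l}|\leq C_1\theta^{|k-l|}$ with $\theta<1$.

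For real $\tau$, let $H^\tau$ have entries $e^{\tau(k-l)}H_{k,l}$. Summing over diagonals,
$$\|H^\tau-H\|\leq C_1\sum_{j\in\ZZ}\theta^{|j|}\,|e^{\tau j}-1|\leq\frac1{2B}\qquad\text{for }|\tau|\leq\tau_0,$$
where $\tau_0>0$ is small enough. By (ii), the leading $n\times n$ block of $H^\tau$ then has an inverse of norm at most $2B$. The product of this inverse with the first $n$ rows of $H^\tau$ has entries $e^{\tau(k-l)}\langle Q_n\varphi_l,\varphi_k\rangle$. Taking $\tau=\pm\tau_0$, we get
$$|\langle Q_n\varphi_l,\varphi_k\rangle|\leq C_2e^{-\tau_0|k-l|}\qquad\text{for all }n,k,l.$$

Thus the operators defined by $S\varphi_n=p_n$ and $S'f=\sum_n\lambda_n(f)\varphi_n$ have matrices that decay exponentially away from the diagonal, and both are bounded by a constant. Since $S'S$ is the identity, (\ref{riesz}) holds. The range of $S$ is closed and contains all polynomials, so $S$ is invertible.
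\end{demo}

It remains to find the functions $h_n$. Condition (i) forces a factor $1/z$ at every $q$-th step, and the other factors must compensate for it near $E$. The positivity condition that makes this possible is of the kind found by Pritsker and Varga \cite{PrV} in weighted polynomial approximation. Here we need a single sequence of zeros that serves for all degrees.

\begin{lema}\label{poles}
Let $0<s<(\rho_*(E)+1)/2$. There are a compact set $K\subset\{1/2<|z|<2\}$ whose interior contains $E$, points $x_1,x_2,\ldots\in\CC\setminus K$, and real constants $b,C$ such that
$$\Bigl|\sum_{j=1}^k\log|z-x_j|-k\,(s\log|z|+b)\Bigr|\leq C,\qquad z\in K,\ k\geq0.$$
\end{lema}

\begin{demo}
Put $U=G-s\log|z|$. By (\ref{slopes}), there is an open neighborhood $\Omega$ of $E$, with closure in $\{1/2<|z|<2\}$, such that $U>0$ on $\overline\Omega\setminus E$. Choose a regular value $\varepsilon$ of $U$ on $\Omega\setminus E$ with $0<\varepsilon<\min_{\partial\Omega}U$. Then $\gamma=\{z\in\Omega:U(z)=\varepsilon\}$ is a union of disjoint smooth Jordan curves $\gamma_1,\ldots,\gamma_J$. Let $K=\{z\in\Omega:U(z)\leq\varepsilon/2\}$.

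Define $u=\max\{G,\,s\log|z|+\varepsilon\}$ in $\Omega$ and $u=G$ elsewhere. This function is subharmonic on $\CC$, harmonic off $\gamma$, and equal to $\log|z|+O(1)$ at infinity. Its Riesz measure $\nu$ is therefore a probability measure on $\gamma$, and $u(z)-\int\log|z-x|\,d\nu(x)$ is constant. Hence, for some $b$,
\begin{equation}\label{mean}
\int\log|z-x|\,d\nu(x)=s\log|z|+b,\qquad z\in K.
\end{equation}

The density of $\nu$ with respect to arc length is $|\nabla U|/2\pi$, which is smooth and positive. So each $\gamma_j$ has a smooth $1$-periodic parametrization $X_j(t)$ that carries $dt$ to the normalized restriction of $\nu$ to $\gamma_j$. The $p$-th Fourier coefficient of $t\mapsto\log|z-X_j(t)|$ is $O(|p|^{-3})$, uniformly for $z\in K$. Since $\dist(p\sqrt2,\ZZ)\geq1/(4|p|)$, we have
\begin{equation}\label{weyl}
\Bigl|\sum_{l=1}^ke^{2\pi ipl\sqrt2}\Bigr|\leq2|p|,\qquad p\in\ZZ\setminus\{0\},\ k\geq0.
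\end{equation}
It follows that
$$\sum_{l=1}^k\log|z-X_j(l\sqrt2)|-k\int_0^1\log|z-X_j(t)|\,dt$$
is bounded, uniformly in $k$ and $z\in K$.

Finally, merge the $J$ sequences $\{X_j(l\sqrt2)\}_{l\geq1}$ into a single sequence. If $k_j$ of its first $k$ terms lie on $\gamma_j$, take the next term from a curve for which $k_j-k\nu(\gamma_j)$ is least. These differences have sum zero and never exceed $1$, so their absolute values are at most $J$. The lemma now follows from (\ref{mean}).
\end{demo}

Bounds on $|h_n|$ alone do not imply condition (ii). We control the inverses by a determinant modelled on the one in Widom's form of the strong Szeg\H{o} theorem \cite{Wi}. For a Lipschitz function $f$ on $E$ without zeros, put
$$\Delta_n(f)=\det\bigl(A_n(f)A_n(1/f)\bigr),\qquad\tau(f)=2\Lip(f)\Lip(1/f).$$
Neither quantity changes when $f$ is multiplied by a nonzero constant.

\begin{lema}\label{det}
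For all $n\geq1$:
\begin{enumerate}
\item[(a)] $|\Delta_n(f)|\leq e^{\tau(f)}$;
\item[(b)] if $\Delta_n(f)\neq0$, then $\|A_n(1/f)^{-1}\|\leq\|f\|_E\,e^{\tau(f)}/|\Delta_n(f)|$;
\item[(c)] if $\|f-1\|_E\leq1/2$, then $|\Delta_n(f)|\geq e^{-4\tau(f)}$.
\end{enumerate}
\end{lema}

\begin{demo}
We identify functions with their multiplication operators, and write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms. Since $M$ is unitary,
$$\|\Pi_nM(1-\Pi_n)\|_2^2=n-\|\Pi_nM\Pi_n\|_2^2=\|(1-\Pi_n)M\Pi_n\|_2^2=\eta_n^2.$$
Hence $\|[M,\Pi_n]\|_2\leq\sqrt2$. The commutator $[f,\Pi_n]$ is the integral operator with kernel $(f(z)-f(\zeta))\sum_{k<n}\varphi_k(z)\overline{\varphi_k(\zeta)}$, so $\|[f,\Pi_n]\|_2\leq\sqrt2\Lip(f)$. On $\PP_{n-1}$ we therefore have
$$A_n(f)A_n(1/f)=1-R,\qquad R=\Pi_nf(1-\Pi_n)f^{-1}\Pi_n,\qquad\|R\|_1\leq\tau(f).$$

The singular values satisfy $s_j(1-R)\leq1+s_j(R)$. So the product of all $n$ singular values of $1-R$, and the product of the largest $n-1$, are both at most $e^{\tau(f)}$. The first bound is (a). The second says that $\|(1-R)^{-1}\|\,|\Delta_n(f)|\leq e^{\tau(f)}$, and (b) follows because $A_n(1/f)^{-1}=(1-R)^{-1}A_n(f)$.

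In case (c), the real parts of $f$ and $1/f$ are at least $1/2$, so $\|(1-R)^{-1}\|\leq4$. Applying the argument for (a) to $(1-R)^{-1}=1+R(1-R)^{-1}$, we get $|\Delta_n(f)|^{-1}\leq e^{4\tau(f)}$.
\end{demo}

To keep these determinants away from zero, we shall place a few additional poles on small circles around the origin. They are selected by means of the following estimate, a variant of the classical minimum modulus principle.

\begin{lema}\label{circles}
Let $0<\delta\leq1/100$, $N=\lfloor\delta^{-1/2}\rfloor$ and $r_j=\delta(1+j/N)$ for $1\leq j\leq N$. Let $f$ be holomorphic with $|f|\leq1$ in $|t|<1/2$, and suppose that $\max_{|t|\leq\delta}|f(t)|\geq\delta^a$, where $a>0$. Then $|f|\geq\delta^{14a}$ on all but at most $2a$ of the circles $|t|=r_j$.
\end{lema}

\begin{demo}
Choose $t_0$ with $|t_0|\leq\delta$ and $|f(t_0)|\geq\delta^a$. Let $b_1,\ldots,b_k$ be the zeros of $f$ in $|t|<3\delta$, with multiplicity, and write
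$$f(t)=g(t)\prod_{l=1}^k\frac{2(t-b_l)}{1-4\bar b_lt}.$$
By the maximum principle, $|g|\leq1$. At $t_0$ each factor of the product has modulus at most $9\delta\leq\delta^{1/2}$. Hence $k\leq2a$, and also $|g(t_0)|\geq\delta^a$. Harnack's inequality for $-\log|g|$ in $|t|<3\delta$ gives $|g|\geq\delta^{10a}$ on $|t|\leq2\delta$.

Each zero is at distance less than $\delta/(2N)$ from at most one of the circles. On every remaining circle, each factor has modulus at least $\delta/(2N)\geq\delta^2$. There $|f|\geq\delta^{10a+2k}\geq\delta^{14a}$.
\end{demo}

\begin{teorema}\label{exist}
Let $q\geq2$ and $\rho_*(E)>(q+1)/(q-1)$. For every probability measure $\mu$ with infinite support in $E$, there is a Riesz basis of $L^2(\mu)$ consisting of polynomials $p_n$, $\deg p_n=n$, that satisfy the $(q+2)$-term recurrence (\ref{rec}). The constant in (\ref{riesz}) depends only on $E$ and $q$.
\end{teorema}

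\begin{demo}
We construct functions $h_n$ as in Proposition \ref{criterion}. All constants below depend only on $E$ and $q$.

\smallskip
{\em Step 1: the fixed factors.} The hypothesis says that $(\rho_*(E)+1)/2>q/(q-1)$. Choose an integer $L\geq2$ so large that, with $T=qL$,
$$s:=\frac{T-1}{T-L-1}<\frac{\rho_*(E)+1}2.$$
Take $K$, $b$ and $x_j$ from Lemma \ref{poles}. Call an index $n\geq1$ {\em forced} if $q$ divides $n$, {\em free} if $n\equiv1\pmod T$, and {\em ordinary} otherwise. Let $u_n$ and $v_n$ be the numbers of forced and of ordinary indices in $\{1,\ldots,n\}$, and put
$$\sigma_n(z)=e^{-bv_n}z^{-u_n}\prod_{j=1}^{v_n}(1-x_j/z).$$
Each period of length $T$ contains $L$ forced indices and $T-L-1$ ordinary ones. Hence $u_n+v_n-sv_n$ is periodic in $n$, and so bounded. By Lemma \ref{poles}, there is $B$ such that $\sigma_n\in{\cal S}(K,B)$ for all $n$.

\smallskip
{\em Step 2: a family of determinants.} The class ${\cal S}(K,2B)$ is relatively compact in $C(E)$ and invariant under $f\mapsto1/f$. Since the polynomials in $1/z$ are dense in $C(E)$, there is a finite list of them with the following property: every $f\in{\cal S}(K,2B)$ satisfies $\|fP-1\|_E\leq1/2$ for some $P$ in the list. We may assume that these polynomials have no zeros on $E$ and have nonzero constant terms. Let $\kappa\geq1$ bound their degrees. Each of them is then a constant multiple of $\prod_{j=1}^\kappa(1-t_j/z)$ for some point $(t_1,\ldots,t_\kappa)\in(\CC\setminus E)^\kappa$, some $t_j$ possibly being zero.

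Consider all the functions
\begin{equation}\label{family}
F(t_1,\ldots,t_\kappa)=C_0^{-1}\Delta_n\Bigl(f\prod_{j=1}^\kappa(1-t_j/z)\Bigr),
\end{equation}
where $n\geq1$, $f\in{\cal S}(K,2B)$ and $\mu$ is any admissible measure. They are holomorphic in the connected open set $(\CC\setminus E)^\kappa$. By Lemma \ref{det}(a) they are locally uniformly bounded, and we fix $C_0$ so that $|F|\leq1$ when all $|t_j|\leq1/2$. By Lemma \ref{det}(c), each $F$ has modulus at least a fixed positive constant at one of the finitely many points given by the list.

Montel's theorem and the identity theorem now show that no sequence in this family has all its Taylor coefficients at the origin tending to zero. Hence there are $a'$ and $c>0$ such that every $F$ has a Taylor coefficient of total degree at most $a'$ and of modulus at least $c$. By Cauchy's estimates, there is $a\geq1$ such that
\begin{equation}\label{start}
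\max_{|t_1|,\ldots,|t_\kappa|\leq\delta}|F|\geq\delta^a
\end{equation}
for every $F$ in the family and every $0<\delta\leq1/100$.

\smallskip
{\em Step 3: the free factors.} Since $\kappa$ and $a$ do not depend on $\delta$, we can fix $\delta\leq1/100$ with
\begin{equation}\label{delta}
N=\lfloor\delta^{-1/2}\rfloor>2\kappa T\,14^\kappa a,\qquad16\sqrt\delta\leq\log2.
\end{equation}
We choose points $y_k$, $k\geq1-\kappa$, one after another. For each $k$ we select one of the $N$ circles of Lemma \ref{circles}. If the circle of radius $r_j$ is being selected for the $l$-th time, we take $y_k=r_je^{2\pi il\sqrt2}$. Put
$$Y_{-\kappa}=1,\qquad Y_k(z)=\prod_{j=1-\kappa}^k(1-y_j/z).$$
Expand $\log Y_k$ in powers of $1/z$ and apply (\ref{weyl}) to each circle separately. Whatever the selections are, we get for $z\in K$
$$|\log Y_k(z)|\leq N\sum_{p\geq1}\frac{(4\delta)^p}p\,2p\leq16N\delta\leq\log2.$$
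Hence $\sigma_nY_k\in{\cal S}(K,2B)$ for all $n$ and $k$. With $k(n)=\lfloor(n-1)/T\rfloor$, define
$$h_n=\frac1{\sigma_nY_{k(n)}}\in{\cal S}(K,2B).$$
For $n\geq2$, the quotient $h_{n-1}/h_n$ equals $1/z$, $1-y_{k(n)}/z$ or $e^{-b}(1-x_{v_n}/z)$, according as $n$ is forced, free or ordinary. So condition (i) holds.

\smallskip
{\em Step 4: selection of the circles.} Let $F_n$ be the function (\ref{family}) with index $n$ and $f=\sigma_nY_{k(n)-\kappa}$. It is determined as soon as the points $y_k$ with $k\leq k(n)-\kappa$ have been chosen, and
$$\Delta_n(1/h_n)=C_0\,F_n(y_{k(n)-\kappa+1},\ldots,y_{k(n)}).$$
We maintain the following property, for every $n$ and $0\leq j\leq\kappa$:
\begin{quote}
once the first $j$ of these $\kappa$ arguments have been chosen and substituted, the maximum of $|F_n|$ as the remaining variables range over $|t|\leq\delta$ is at least $\delta^{14^ja}$.
\end{quote}
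For $j=0$ this is (\ref{start}).

Suppose that $y_k$ is to be chosen. It is an argument of $F_n$ only when $k\leq k(n)\leq k+\kappa-1$, that is, for at most $\kappa T$ values of $n$. For each such $n$, the function $F_n$ is already determined and its first $j=k-1-k(n)+\kappa$ arguments have been substituted. Take a point where the maximum above is attained, and freeze the variables $t_{j+2},\ldots,t_\kappa$ at their values there. Apply Lemma \ref{circles} to the resulting function of $t_{j+1}$. Its modulus is at least $\delta^{14^{j+1}a}$ on all but at most $2\cdot14^\kappa a$ circles. By (\ref{delta}), some circle is good for all these values of $n$ at once. We select it, and the property is preserved.

For $j=\kappa$ the property gives $|\Delta_n(1/h_n)|\geq C_0\,\delta^{14^\kappa a}$ for all $n$. By Lemma \ref{det}(b) with $f=1/h_n$, the norms $\|A_n(h_n)^{-1}\|$ are bounded by a constant. After enlarging $B$, Proposition \ref{criterion} applies.
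\end{demo}

\section{The multiplication operator in $L^2(\mu)$}

We now show that the threshold in Theorem \ref{exist} cannot be lowered, even for Schauder bases that do not consist of polynomials. Some assumption on $\mu$ is needed, since a pure point measure has a diagonal representation. We assume that
\begin{equation}\label{positive}
\supp\mu=E\qquad\text{and}\qquad w>0\quad m\text{-almost everywhere on }E.
\end{equation}
The singular part of $\mu$ on $E$ is arbitrary, and $E=\TT$ is allowed.

The proof is a dimension count in position and frequency, in the spirit of Landau's density argument \cite{La}. For an interior point $\xi$ of $E$, put
$$J(\xi)=\Bigl(\frac{1-\rho(\xi)}2,\ \frac{1+\rho(\xi)}2\Bigr).$$
The first lemma says that polynomials of degree $n$ can imitate, near $\xi$, the frequencies in $nJ(\xi)$ while remaining bounded on $E$.

\begin{lema}\label{peak}
Let $\xi$ be an interior point of $E$ and let $J\subset J(\xi)$ be compact. Put $k_n(z)=e^{-n|z-\xi|^2}$ if $E\neq\TT$, and $k_n=1$ if $E=\TT$. There are $C,\gamma>0$ such that, for all integers $n\geq1$ and $l$ with $l/n\in J$, some $P\in\PP_n$ satisfies $\|P-z^lk_n\|_E\leq Ce^{-\gamma n}$.
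\end{lema}

\begin{demo}
If $E=\TT$, then $0<l<n$ and we take $P=z^l$. Otherwise, $z^lk_n$ is the restriction to $\TT$ of
$$f(z)=z^l\exp\bigl(n(z/\xi+\xi/z-2)\bigr).$$
For $z=\xi e^{s+i\theta}$ with $|\theta|\leq\pi$, and $t=l/n$, we have
$$n^{-1}\log|f(z)|=ts+2\cosh s\cos\theta-2.$$
By (\ref{slopes}), there are $\alpha\in(0,1/2)$ and $\theta_0\in(0,\pi)$ such that $ts\leq(1-2\alpha)G(z)$ whenever $t\in J$ and $|s|,|\theta|\leq\theta_0$.

For small $\varepsilon$, Proposition \ref{green} gives $s=O(\varepsilon)$ on $\{G<\varepsilon\}$. On the part of this set where $|\theta|\leq\theta_0$, we thus have $n^{-1}\log|f|\leq(1-2\alpha)\varepsilon+O(\varepsilon^2)$. On the rest, $n^{-1}\log|f|\leq2\cos\theta_0-2+O(\varepsilon)$. So we can fix $\varepsilon>0$, independent of $n$ and $l$, such that $|f|\leq e^{n(1-\alpha)\varepsilon}$ on $\{G<\varepsilon\}$. Now apply Proposition \ref{BW} with $\varepsilon'=(1-\alpha/2)\varepsilon$.
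\end{demo}

Under (\ref{positive}), fix a Borel set $E_0\subset E$ with $m(E\setminus E_0)=\mu_s(E_0)=0$ on which $0<w<\infty$. For $N\geq1$, put $d=\lfloor N^{2/3}\rfloor$ and
$$D_\xi(z)=d^{-1/2}\sum_{j=0}^{d-1}(z\bar\xi)^j,\qquad
\psi_{\xi,l}(z)=z^lD_\xi(z)\,w(z)^{-1/2}\,{\bf1}_{E_0}(z),$$
for $\xi\in\TT$ and $l\in\ZZ$. The dependence on $N$ is not displayed. Note that $|D_\xi|^2$ is the Fej\'er kernel centered at $\xi$. Thus $\|\psi_{\xi,l}\|$ does not depend on $l$, and it tends to $1$ as $N\to\infty$ when $\xi$ is interior to $E$. By Parseval's identity,
$$\int\sum_{l\in\ZZ}|\langle f,\psi_{\xi,l}\rangle|^2\,dm(\xi)=\int_{E_0}|f|^2w\,dm\leq\|f\|^2,\qquad f\in L^2(\mu).$$
Let $V\subset L^2(\mu)$ be a finite-dimensional subspace, with orthogonal projection $\Pi_V$. Summing over an orthonormal basis of $V$, we get
\begin{equation}\label{count}
\int\sum_{l\in\ZZ}\|\Pi_V\psi_{\xi,l}\|^2\,dm(\xi)\leq\dim V.
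\end{equation}

\begin{lema}\label{packets}
Assume (\ref{positive}) and let $u\in L^2(\mu)$. For $m$-almost every $\xi\in E$ with $u(\xi)\neq0$, the following holds. If $n_N$ are integers with $n_N/N\to\lambda>0$, then
$$\dist(\psi_{\xi,l},\,u\,\PP_{n_N})\to0\qquad(N\to\infty),$$
uniformly for $l/N$ in compact subsets of $\lambda J(\xi)$.
\end{lema}

\begin{demo}
Put $v=u\sqrt w\,{\bf1}_{E_0}\in L^2(m)$. The Fej\'er means of a finite complex measure converge $m$-almost everywhere to the density of its absolutely continuous part \cite[Chapter III, \S8]{Zy}. Let $\xi\in E_0$ be an interior point of $E$ at which the Fej\'er means of $v\,dm$, $|v|^2dm$ and $|u|^2d\mu_s$ converge to $v(\xi)$, $|v(\xi)|^2$ and $0$, respectively. Suppose that $c=v(\xi)\neq0$. Then
\begin{equation}\label{fejer}
\int|v-c|^2|D_\xi|^2\,dm\to0,\qquad\int|u|^2|D_\xi|^2\,d\mu_s\to0.
\end{equation}

Put $n=n_N-d$. For large $N$, the ratios $l/n$ under consideration lie in a fixed compact subset of $J(\xi)$. Take $P$ and $k_n$ from Lemma \ref{peak}. Then $uPD_\xi\in u\,\PP_{n_N}$, and
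$$\|uPD_\xi-uz^lk_nD_\xi\|\leq C\sqrt d\,e^{-\gamma n}\|u\|\to0.$$
Since $0\leq k_n\leq1$, we also have
\begin{align*}
\|uz^lk_nD_\xi-c\,\psi_{\xi,l}\|^2\leq{}&\int|u|^2|D_\xi|^2\,d\mu_s+2\int|v-c|^2|D_\xi|^2\,dm\\
&+2|c|^2\int(1-k_n)|D_\xi|^2\,dm.
\end{align*}
The first two terms tend to zero by (\ref{fejer}). The last integral is at most
$$\frac4d\int\min\{n,|z-\xi|^{-2}\}\,dm(z)=O(\sqrt n/d),$$
which also tends to zero. None of these bounds depends on $l$.
\end{demo}

\begin{teorema}\label{lower}
Assume (\ref{positive}) and let $q\geq1$. If $M$ is $(1,q)$-banded or $(q,1)$-banded in some Schauder basis of $L^2(\mu)$, then $(q-1)\rho_*(E)\geq q+1$.
\end{teorema}

\begin{demo}
By Proposition \ref{dual}, we may suppose that $M$ is $(1,q)$-banded in $\{e_n\}$. Let $\beta=\sup_N\|S_N\|$ and
$$V_N=\spa\{e_0,\ldots,e_{N-1}\},\qquad W_N=\spa\{e_0^*,\ldots,e_{N-1}^*\}.$$
For $g\in W_N$ we have $S_N^*g=g$, so $\|g\|^2=\langle g,S_Ng\rangle=\langle\Pi_{V_N}g,S_Ng\rangle$. Therefore
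\begin{equation}\label{angle}
\|\Pi_{V_N}g\|\geq\beta^{-1}\|g\|,\qquad g\in W_N.
\end{equation}
The band condition and Proposition \ref{dual} give, for $j<N$,
\begin{equation}\label{krylov}
e_j\,\PP_{N-1-j}\subset V_N,\qquad\overline{e_j^*}\;\PP_{\lfloor(N-1-j)/q\rfloor}\subset\{\bar g:g\in W_N\}.
\end{equation}

Both $\{e_j\}$ and $\{e_j^*\}$ are complete in $L^2(\mu)$. By (\ref{positive}), at $m$-almost every $\xi\in E$ some $e_j$ and some $e_k^*$ are therefore nonzero. Fix such an interior point $\xi$, outside the exceptional sets of Lemma \ref{packets} for all the functions $e_j$ and $\overline{e_j^*}$, and write $\rho=\rho(\xi)$.

The first inclusion in (\ref{krylov}) and Lemma \ref{packets} with $\lambda=1$ show that
\begin{equation}\label{first}
\|\Pi_{V_N}\psi_{\xi,l}\|\to1,
\end{equation}
uniformly for $l/N$ in compact subsets of $J(\xi)$.

Next, $\overline{\psi_{\xi,l}}=\xi^{d-1}\psi_{\xi,-l-d+1}$ and $d=o(N)$. So the second inclusion and Lemma \ref{packets} with $\lambda=1/q$ show that $\dist(\psi_{\xi,l},W_N)\to0$, uniformly for $l/N$ in compact subsets of $-q^{-1}J(\xi)$. For these values of $l$, (\ref{angle}) gives
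\begin{equation}\label{second}
\|\Pi_{V_N}\psi_{\xi,l}\|\geq\beta^{-1}-o(1).
\end{equation}

The interval $J(\xi)$ has length $\rho$. The part of $-q^{-1}J(\xi)$ that lies to its left has length
$$\ell(\xi)=\max\Bigl\{0,\ \frac{\rho+1}{2q}-\frac{\rho-1}2\Bigr\}.$$
From (\ref{first}) and (\ref{second}) we obtain, for almost every $\xi\in E$,
$$\liminf_{N\to\infty}\frac1N\sum_{l\in\ZZ}\|\Pi_{V_N}\psi_{\xi,l}\|^2\geq\rho(\xi)+\beta^{-2}\ell(\xi).$$
Since $\dim V_N=N$, Fatou's lemma and (\ref{count}) give
$$\int_E\rho\,dm+\beta^{-2}\int_E\ell\,dm\leq1.$$
The first integral equals $1$, so $\ell=0$ almost everywhere on $E$. By continuity, $(q-1)\rho\geq q+1$ at every interior point of $E$.
\end{demo}

Theorems \ref{exist} and \ref{lower} together yield our main result.

\begin{teorema}\label{main}
Let $E\subset\TT$ be a finite union of nondegenerate closed arcs, possibly the whole circle. Let $\mu$ be a probability measure with infinite support in $E$, and let $q\geq2$ be an integer.
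\begin{enumerate}
\item If $\rho_*(E)>(q+1)/(q-1)$, then $M$ is $(1,q)$-banded in a Riesz basis of polynomials, with Riesz constants depending only on $E$ and $q$.
\item If $\rho_*(E)<(q+1)/(q-1)$ and $\mu$ satisfies (\ref{positive}), then there is no Schauder basis in which $M$ is $(1,q)$-banded or $(q,1)$-banded.
\item If $\mu$ satisfies (\ref{positive}), the least number of diagonals of a band representation of $M$ is
$$4\quad\text{if }\rho_*(E)>3,\qquad\qquad5\quad\text{if }\rho_*(E)<3.$$
This holds both among Riesz bases and among Schauder bases.
\end{enumerate}
\end{teorema}

\begin{demo}
In the first part, $E\neq\TT$ because $\rho_*(\TT)=1$, so Theorem \ref{exist} applies. The second part is Theorem \ref{lower}.

For the third, suppose that $M$ is $(a,b)$-banded in a Schauder basis. By Proposition \ref{dual} we may assume $a\leq b$. If $a=0$, the finite-dimensional spaces $\spa\{e_0,\ldots,e_n\}$ are invariant under $M$ and have dense union. The eigenvectors of $M$ then span $L^2(\mu)$, which contradicts (\ref{positive}). The case $(a,b)=(1,1)$ is excluded by Theorem \ref{lower} with $q=1$.

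Hence there are at least four diagonals, and exactly four only if $(a,b)=(1,2)$. By the first two parts, this band occurs when $\rho_*(E)>3$ and does not occur when $\rho_*(E)<3$. Five diagonals are always attained by the CMV basis \cite{CMV1}.
\end{demo}

The existence part also has a form that puts no condition on the shape of the support.

\begin{coro}\label{capacity}
Let $q\geq2$, and let $\mu$ be a probability measure on $\TT$ with infinite support. If
$$\capa(\supp\mu)<\frac{q-1}{q+1},$$
then $L^2(\mu)$ has a Riesz basis of polynomials satisfying (\ref{rec}). The constant $(q-1)/(q+1)$ cannot be replaced by a larger one. In particular, $M$ has a four-diagonal representation in a Riesz basis whenever $\capa(\supp\mu)<1/3$.
\end{coro}

\begin{demo}
The closed $\varepsilon$-neighborhoods of $\supp\mu$ in $\TT$ are finite unions of arcs, and their capacities decrease to $\capa(\supp\mu)$ as $\varepsilon\to0$. One of them, $E$, has capacity less than $(q-1)/(q+1)$. By Proposition \ref{capbound}, the first part of Theorem \ref{main} applies to it. The sharpness is shown in Example \ref{arc}.
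\end{demo}

\begin{nota}\rm
The Riesz constants do not depend on $\mu$. By decomposing into cyclic subspaces, it follows that every unitary operator on a separable Hilbert space whose spectrum has capacity less than $1/3$ is boundedly similar to a direct sum of four-diagonal matrices. The finite-dimensional summands may simply be taken diagonal.
\end{nota}

\begin{nota}\rm
The case $\rho_*(E)=(q+1)/(q-1)$ is not settled here. In that case the defect $\ell$ in the proof of Theorem \ref{lower} vanishes, and Step 1 in the proof of Theorem \ref{exist} is not available. For $\rho_*(E)=3$ and $\mu$ as in (\ref{positive}), we have shown only that the least number of diagonals is four or five.
\end{nota}

\section{Examples}

\begin{ej}\label{arc}\rm
Let $\Gamma=\{e^{i\theta}:|\theta|\leq\alpha\}$ with $0<\alpha<\pi$. The classical formulas for an arc are
$$\capa\Gamma=\sin\frac\alpha2,\qquad\rho(e^{i\theta})=\frac{\cos(\theta/2)}{\sqrt{\sin^2(\alpha/2)-\sin^2(\theta/2)}}.$$
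The density is least at $\theta=0$, so $\rho_*(\Gamma)=1/\capa\Gamma$. Hence every measure with infinite support in $\Gamma$ has a $(1,q)$-banded representation in a Riesz basis if
$$2\alpha<4\arcsin\frac{q-1}{q+1}.$$
If the opposite strict inequality holds, normalized arc length on $\Gamma$ has no such representation in any Schauder basis. This proves the sharpness in Corollary \ref{capacity}. The first critical values are listed in Table 1.

\begin{center}
{\em Table 1}\\[4pt]
\begin{tabular}{|c|c|c|c|}
\hline
$q$ & Terms in (\ref{rec}) & Critical capacity & Critical opening $2\alpha$\\
\hline
2 & 4 & $1/3$ & $\approx77.88^\circ$\\
3 & 5 & $1/2$ & $120^\circ$\\
4 & 6 & $3/5$ & $\approx147.48^\circ$\\
5 & 7 & $2/3$ & $\approx167.24^\circ$\\
\hline
\end{tabular}
\end{center}

The critical opening tends to $360^\circ$ as $q\to\infty$. Thus every measure whose support is an infinite proper subset of $\TT$ has a Riesz basis of polynomials with a recurrence of fixed finite length.
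\end{ej}

\begin{ej}\rm
Small capacity is sufficient for four diagonals, but it is not necessary. With $\Gamma$ as above, let $E_k=\{z\in\TT:z^k\in\Gamma\}$, a union of $k$ equal arcs. Its Green function is $k^{-1}G_\Gamma(z^k)$, where $G_\Gamma$ is that of $\Gamma$. Hence
$$\capa E_k=(\capa\Gamma)^{1/k},\qquad\rho_*(E_k)=1/\capa\Gamma.$$
If $\capa\Gamma<1/3$, every measure with infinite support in $E_k$ has a four-diagonal representation in a Riesz basis, although $\capa E_k\to1$ as $k\to\infty$.
\end{ej}

\begin{ej}\rm
If $w>0$ almost everywhere on $\TT$, then $\rho_*=1$. By Theorem \ref{lower}, no Schauder basis makes $M$ a banded Hessenberg matrix, whatever the width of the band. This applies to the Rogers--Szeg\H{o} weights used in the computations of \cite{CCG}. For these weights, the five-diagonal matrix employed there is the narrowest representation among all Schauder bases of $L^2(\mu)$.
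\end{ej}

\begin{thebibliography}{99}

\bibitem{CCG} M.J. Cantero, R. Cruz-Barroso, P. Gonz\'alez-Vera, A matrix approach to the computation of quadrature formulas on the unit circle, Appl. Numer. Math. 58 (2008) 296--318.

\bibitem{CMV1} M.J. Cantero, L. Moral, L. Vel\'azquez, Five-diagonal matrices and zeros of orthogonal polynomials on the unit circle, Linear Algebra Appl. 362 (2003) 29--56.

\bibitem{CMV2} M.J. Cantero, L. Moral, L. Vel\'azquez, Minimal representations of unitary operators and orthogonal polynomials on the unit circle, Linear Algebra Appl. 408 (2005) 40--65; arXiv:math/0405246.

\bibitem{CT} J.M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, Comm. Math. Phys. 34 (1973) 251--270.

\bibitem{CD} R. Cruz-Barroso, S. Delvaux, Orthogonal Laurent polynomials on the unit circle and snake-shaped matrix factorizations, J. Approx. Theory 161 (2009) 65--87; arXiv:0712.2738.

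\bibitem{La} H.J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Math. 117 (1967) 37--52.

\bibitem{PoV} Ch. Pommerenke, A. Vasil'ev, Angular derivatives of bounded univalent functions and extremal partitions of the unit disk, Pacific J. Math. 206 (2002) 425--450.

\bibitem{PrV} I.E. Pritsker, R.S. Varga, Weighted polynomial approximation in the complex plane, Electron. Res. Announc. Amer. Math. Soc. 3 (1997) 38--44.

\bibitem{Ra} T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

\bibitem{So} A.Yu. Solynin, The boundary distortion and extremal problems in certain classes of univalent functions, Zap. Nauchn. Sem. POMI 204 (1993) 115--142.

\bibitem{VVV} N. Van Buggenhout, M. Van Barel, R. Vandebril, Biorthogonal rational Krylov subspace methods, arXiv:1809.07660.

\bibitem{Wa} D.S. Watkins, Some perspectives on the eigenvalue problem, SIAM Rev. 35 (1993) 430--471.

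\bibitem{Wi} H. Widom, Asymptotic behavior of block Toeplitz matrices and determinants II, Adv. Math. 21 (1976) 1--29.

\bibitem{Zy} A. Zygmund, Trigonometric Series, Vol. I, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
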